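# What Distributional Shapley Values Reveal about the Data Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributional Shapley value (DShapley) prices a datum relative to a data distribution. For least squares in the Gaussian linear model, Kwon, Rivas and Zou showed that this price depends only on the Mahalanobis distance and the squared error of the datum. We ask the inverse question: how much of the distribution can be recovered from the prices? For least squares and ridge regression, we show that the DShapley *rankings* at any infinite set of sample sizes determine the input distribution, the regression function and the conditional variance, up to an unavoidable sign symmetry, and determine nothing else. No linear model is assumed. It follows that, up to the same symmetry, the Mahalanobis description holds only for elliptical inputs. At a single sample size, we prove exact identification of finitely supported inputs, approximate identification of bounded inputs, and, for least squares in every dimension, exact identification of the input distribution from the ranking of three-point sets.

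## 1 Introduction

Data valuation assigns each training point a share of the performance of a learned model. Data Shapley does this for a fixed dataset (Ghorbani and Zou, 2019; Jia et al., 2019). DShapley averages over datasets of size $m$ drawn from a distribution $P$, and so gives a price to every possible datum (Ghorbani et al., 2020).

Kwon et al. (2021) found that these prices are simple in linear regression. With Gaussian inputs and a homoscedastic linear model, the value of a point is a function of its Mahalanobis distance and its squared error. They also gave bounds in terms of the same two quantities for sub-Gaussian inputs, and observed that the label distribution enters only through two conditional moments.

This raises a question about the converse. Least squares uses only second-order statistics of its training set, so one might expect its prices to retain only a low-dimensional summary of $P$. The Gaussian values would then be correct for many other distributions. Which distributions have the same prices?

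**General characterization:** two distributions rank points in the same way at infinitely many $m$ if and only if, after symmetrization, they have the same input law, conditional mean and conditional variance (Theorem 1). This gives a converse to the Gaussian theorem of Kwon et al. (Corollary 2). **A single sample size:** for ridge regression, one ranking determines a finite database (Theorem 3), and determines a transform of any bounded input law to within $O(\log m/m)$ (Theorem 4). For least squares, one ranking of three-point sets determines the input law (Theorem 5).

**Related works.** Existing analyses go from the distribution to the values. Ghorbani et al. (2020) proved that DShapley is stable under perturbations of $P$. Tamine et al. (2026) found the leading term of the Shapley value for smooth functionals of a mean embedding. Liu et al. (2026) derived a population limit of Data Shapley when the penalty grows in proportion to the sample size. For ridge regression evaluated by squared error, their limit depends on $P$ only through $\mathbb E[XX^T]$ and $\mathbb E[XY]$. Our results show that the exact values at a fixed penalty contain far more.

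Valuation scores are known to leak information. Wang et al. (2023) gave a membership inference attack on nearest-neighbor Shapley values, and Fu et al. (2026) discuss the wider risks. We know of no earlier characterization of the distributions that share a DShapley function.

The closest classical result is due to Kagan and Shalaevsky (1967). For $n\ge2$ i.i.d. variables, if the law of $\sum_i(X_i+a_i)^2$ depends only on $\sum_i a_i^2$, then the variables are Gaussian. Like them, we use the expectation of a Gaussian kernel. Our other tools are also classical: Laplace's method, the Cayley identity (see Caracciolo et al., 2013), and the formula for expected Gram determinants (see van der Vaart, 1965).

## 2 Preliminaries

Every distribution $P$ of $(X,Y)\in\mathbb R^p\times\mathbb R$ in this paper has finite second moments and $\Sigma=\mathbb E[XX^T]\succ0$. Put $\beta=\Sigma^{-1}\mathbb E[XY]$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\langle u,w\rangle_\Sigma=u^T\Sigma w$ and $|u|_\Sigma^2=u^T\Sigma u$. Datasets are multisets.

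We use the utility of Kwon et al. (2021). Fix a penalty $\gamma\ge0$ and an integer $q\ge1$, and set

$$
\hat\beta_S=\Big(\gamma I+\sum_{(x,y)\in S}xx^T\Big)^{-1}\sum_{(x,y)\in S}xy,\qquad
U(S)=\big(C_{\rm lin}-\mathbb E(Y-X^T\hat\beta_S)^2\big)\mathbf 1(|S|\ge q).
$$

Let $S_n$ consist of $n$ independent draws $(X_i,Y_i)$ from $P$. The DShapley of a set $S^*$ at sample size $m\ge q$ is

$$
\nu_m(S^*;P)=\frac1m\sum_{n=0}^{m-1}\mathbb E\,[U(S_n\cup S^*)-U(S_n)].
$$

A point is a set of size one. Let $A_n=\gamma I+\sum_{i\le n}X_iX_i^T$ and $\kappa_n=\|A_n^{-1}\|$, with $\kappa_n=\infty$ if $A_n$ is singular.

**Definition 1 (Regularity).** $P$ is *$k$-regular* if
$$\mathbb E\Big[\kappa_k\Big(1+\sum_{i\le k}(|X_i|^2+Y_i^2)\Big)\Big]<\infty .$$

This condition is automatic when $\gamma>0$. When $\gamma=0$, the Gaussian linear model is $(q-1)$-regular for $q\ge p+3$, the range considered by Kwon et al. Since $\kappa_n$ is non-increasing, $k$-regularity implies $n$-regularity for all $n\ge k$.

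Suppose $|S^*|=\ell\le q$ and $P$ is $(q-\ell)$-regular. The quantity $|\hat\beta_{S_n\cup S^*}|^2$ is at most $\kappa_n$ times the sum of the squared labels. Hence $\nu_m$ is finite and continuous in the points of $S^*$, and

$$
m\nu_m(S^*;P)=\text{const}-L_m^P(S^*),\qquad 
L_m^P(S^*)=\sum_{n=q-\ell}^{m-1}\mathbb E\,|\hat\beta_{S_n\cup S^*}-\beta|_\Sigma^2 . \tag{1}
$$

Replacing a point $(x,y)$ by $(-x,-y)$ changes neither the estimator nor the loss. So $P$ has the same values as its *symmetrization* $\bar P$, the law of $(\varepsilon X,\varepsilon Y)$ for an independent uniform sign $\varepsilon$.

**Definition 2 (Equivalence).** We write $P\simeq Q$ if $\bar P$ and $\bar Q$ have the same input law, and the same conditional mean and variance of $Y$ at almost every nonzero input.

**Definition 3 (Ranking).** $P$ and $Q$ *rank points alike at $m$* if, for all $z,z'\in\mathbb R^{p+1}$,
$$\nu_m(z;P)\le\nu_m(z';P)\iff\nu_m(z;Q)\le\nu_m(z';Q).$$
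Ranking sets of size $\ell$ alike is defined in the same way.

## 3 Identification from distributional Shapley values of points

We first characterize the information in DShapley, and then apply the result to the Gaussian case. All proofs are in the Appendix.

### 3.1 A general characterization

**Theorem 1 (What DShapley determines).** Let $\gamma\ge0$ and let $P,Q$ be $(q-1)$-regular. The following are equivalent.

- (a) $P\simeq Q$.
- (b) For every $m\ge q$, the function $z\mapsto\nu_m(z;P)-\nu_m(z;Q)$ is constant.
- (c) $P$ and $Q$ rank points alike at infinitely many $m$.

The regression function and the conditional variance are arbitrary here. Thus the prices of a linear learner determine the nonlinear part of the regression function, which the learner itself cannot represent. The inputs need not have a density or any moments beyond the second.

If one coordinate of $X$ is positive under both distributions, as with an intercept, the symmetrization can be undone. If the labels also lie in $\{0,1\}$, then (c) forces $P=Q$.

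**The idea of the proof.** The values along the line through $x$ encode a weighted law of the random variable $T_n=1/(x^TA_n^{-1}x)$. For large $x$, we show that $(\mathbb Ee^{-T_n})^{1/n}$ tends to the maximum of

$$
\phi(v)=\mathbb E\,e^{-(v^TX)^2}
$$

on the hyperplane $\{v:v^Tx=1\}$. These maxima determine $\phi$ near the origin, and hence the symmetrized input law. A finer version of the same limit recovers the two conditional moments.

### 3.2 Distributional Shapley values that depend on the Mahalanobis distance

**Corollary 2 (Converse to the Gaussian theorem).** Let $\gamma=0$ and let $P$ be $(q-1)$-regular.

(i) The value $\nu_m((x,y);P)$ is a function of $x^T\Sigma^{-1}x$ and $(y-x^T\beta)^2$ for infinitely many $m$ if and only if the following hold under $\bar P$:

- $\Sigma^{-1/2}X$ is spherically symmetric;
- $\mathbb E[Y\mid X]=X^T\beta$;
- $\mathrm{Var}(Y\mid X)$ is a function of $X^T\Sigma^{-1}X$.

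(ii) Let $q\ge p+3$, and let $Q$ have $X\sim\mathcal N(0,\Sigma_0)$, conditional mean $X^T\beta_0$ and constant conditional variance $\sigma_0^2$. Then $P$ and $Q$ rank points alike at infinitely many $m$ if and only if $\bar P$ has these same three properties.

**Example 1 (Skewed inputs).** Multiply a centered Gaussian density by $2s(x)$, where $0\le s\le1$ and $s(x)+s(-x)=1$. This family includes skew-normal laws (Azzalini and Capitanio, 1999) and Gaussians conditioned on a half-space through the origin. With homoscedastic linear labels, all its members have exactly the Gaussian values. These are precisely the laws with Gaussian symmetrization. For every other regular input law, the Gaussian ranking is therefore incorrect at all but finitely many $m$.

## 4 Identification at a single sample size

We now fix $m$ and give three results.

### 4.1 Finitely supported inputs

In applications, $P$ is often the empirical distribution of a database.

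**Theorem 3 (Identification of a database).** Let $\gamma>0$, and suppose the input law of $P$ has finite support. If any distribution $Q$ ranks points like $P$ at one $m\ge\max(q,2)$, then $P\simeq Q$.

Suppose the inputs in the database are nonzero and distinct up to sign. Then the conditional variance vanishes, so one ranking determines every record $(x_i,y_i)$ up to sign. This holds however large the database is relative to $m$.

### 4.2 Bounded inputs

For bounded inputs, let $\Lambda_P(v)=\log\mathbb E_Pe^{(v^TX)^2}$.

**Theorem 4 (Approximate identification).** Let $\gamma>0$ and $\eta>0$. Suppose $|X|\le1$ almost surely and $\Sigma\succeq\eta I$ under both $P$ and $Q$. If $P$ and $Q$ rank points alike at one $m\ge\max(q,2)$, then

$$
\sup_{|v|\le1}|\Lambda_P(v)-\Lambda_Q(v)|\le C\,\frac{\log m}{m},
$$

where $C$ depends only on $\gamma$ and $\eta$.

The map from symmetric laws on the unit ball to their functions $\Lambda$ is a continuous injection on a compact space. Thus, for fixed $p,\gamma,\eta$, the symmetrized input laws compatible with one ranking form a set whose Wasserstein diameter tends to zero uniformly as $m\to\infty$.

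### 4.3 Sets of three points

Kwon et al. (2021) introduced the DShapley of a set to study density estimation. In least squares, it gives exact identification with no condition on the support.

**Theorem 5 (Three points suffice).** Let $\gamma=0$ and $q\ge3$, and let $P,Q$ be $(q-3)$-regular. If they rank sets of three points alike at one $m\ge q$, then $\bar P$ and $\bar Q$ have the same input law.

The number three does not depend on $p$. In the proof, integrating over the position of a point produces a factor $\det(A_n)^{1/2}$. Two points produce a full determinant, whose expectation is explicit. The third point turns this scalar information into a matrix equation that determines $\phi$.

## 5 Concluding remarks

We have determined what the DShapley rankings of linear regression reveal about the data distribution. Two questions remain. We do not know whether the ranking of single points at one $m$ determines an arbitrary input law exactly. Also, our results concern exact rankings on the whole data space, and we have not bounded what can be learned from finitely many noisy prices.

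## References

Azzalini, A. and Capitanio, A. (1999). Statistical applications of the multivariate skew normal distribution. *J. R. Stat. Soc. B*, 61.

Caracciolo, S., Sokal, A. D., and Sportiello, A. (2013). Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians. *Adv. Appl. Math.*, 50.

Fu, Y., Wang, T., and Chandrasekaran, V. (2026). Challenges in enabling private data valuation. arXiv:2603.00342.

Ghorbani, A., Kim, M. P., and Zou, J. (2020). A distributional framework for data valuation. *ICML*.

Ghorbani, A. and Zou, J. (2019). Data Shapley: Equitable valuation of data for machine learning. *ICML*.

Jia, R. et al. (2019). Towards efficient data valuation based on the Shapley value. *AISTATS*.

Kagan, A. M. and Shalaevsky, O. V. (1967). Characterization of the normal law by a property of the non-central chi-square distribution (in Russian). *Lietuvos Matematikos Rinkinys*, 7(1).

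Kwon, Y., Rivas, M. A., and Zou, J. (2021). Efficient computation and analysis of distributional Shapley values. *AISTATS*. arXiv:2007.01357.

Liu, Z., Lee, K., Zhang, Y., and Tang, W. (2026). Shapley density: A population approach to data valuation. arXiv:2612.09480.

Tamine, M., Heymann, B., Vono, M., and Loiseau, P. (2026). An asymptotic analysis of the Shapley value for dataset valuation. arXiv:2607.03374.

van der Vaart, H. R. (1965). A note on Wilks' internal scatter. *Ann. Math. Statist.*, 36.

Wang, J. T., Zhu, Y., Wang, Y.-X., Jia, R., and Mittal, P. (2023). Threshold KNN-Shapley: A linear-time and privacy-friendly approach to data valuation. arXiv:2308.15709.

## Appendix A: Proofs

Symmetrization preserves values and regularity, so we assume throughout that $P=\bar P$ and $Q=\bar Q$. The conditional mean $f$ is then odd, and the conditional variance $\sigma^2$ is even.

### A.1 Notation and useful lemmas

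For $A\succ0$ and $x\ne0$, put $\mathcal H_x=\{u:u^Tx=1\}$ and

$$
\kappa=\|A^{-1}\|,\qquad T=\frac1{x^TA^{-1}x},\qquad b=TA^{-1}x,\qquad D=A^{-1}-\frac{bb^T}{T}.
$$

The vector $b$ minimizes $u^TAu$ on $\mathcal H_x$, and the minimum is $T$. Also $Dx=0$ and $0\preceq D\preceq A^{-1}$. Hence

$$
|b|^2\le\kappa T,\qquad\text{and}\qquad (b^Tu)^2\le T,\quad |Du|^2\le\kappa\quad\text{whenever }uu^T\preceq A. \tag{2}
$$

A subscript $n$ means that $A=A_n$. For $r>0$, the Sherman–Morrison formula gives

$$
B_n:=(A_n+rxx^T)^{-1}=D_n+\frac{b_nb_n^T}{r+T_n},\qquad
\hat\beta_{S_n\cup\{(\sqrt r x,y)\}}=B_n\sum_{i\le n}X_iY_i+\frac{\sqrt r\,y\,b_n}{r+T_n}. \tag{3}
$$

Define a measure on $(0,\infty)$ by
$$\omega^P_{m,x}(dt)=\sum_{n=q-1}^{m-1}\mathbb E\big[|b_n|_\Sigma^2;\,T_n\in dt\big].$$

**Lemma 6.** If $P$ and $Q$ rank sets of size $\ell$ alike at $m$, then $L_m^Q=\alpha_mL_m^P+c_m$ for constants $\alpha_m>0$ and $c_m$. If $\ell=1$, then also $\omega_{m,x}^Q=\alpha_m\omega_{m,x}^P$ for every $x\ne0$.

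*Proof.* We have $L_m^Q=\psi(L_m^P)$ for a strictly increasing function $\psi$. Fix everything but the first label $y$, with the first input nonzero. Both functions are strictly convex quadratics in $y$, and they have the same minimizer. So $\psi$ is affine on the half-line of values taken by this restriction of $L_m^P$. Any two such half-lines share a half-line, so one affine map works for all of them. Continuity covers a zero first input.

For $\ell=1$, equation (3) shows that the coefficient of $y^2$ in $L_m^P(\sqrt r x,y)$ is

$$
r\int\frac{\omega^P_{m,x}(dt)}{(r+t)^2}=r\int_0^\infty \lambda e^{-\lambda r}\int e^{-\lambda t}\,\omega^P_{m,x}(dt)\,d\lambda .
$$

Two applications of uniqueness of Laplace transforms finish the proof. ∎

When $P$ and $Q$ have the same input law, put $h_1=f_P-f_Q$ and $h_2=\sigma_P^2-\sigma_Q^2$. For $j=1,2$, define

$$
J_{n,j}(\lambda)=\mathbb E\Big[e^{-\lambda T_n}\sum_{i\le n}h_j(X_i)\Big\{j\langle b_n,D_nX_i\rangle_\Sigma(b_n^TX_i)^{j-1}+\lambda|b_n|_\Sigma^2(b_n^TX_i)^j\Big\}\Big].
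$$

**Lemma 7.** Suppose $P$ and $Q$ have the same input law and rank points alike at $m$. For all $x\neq0$ and $\lambda>0$,

$$
\sum_{n=q-1}^{m-1}\Big(J_{n,1}(\lambda)-\mathbb E\big[\langle b_n,\beta_P-\beta_Q\rangle_\Sigma\, e^{-\lambda T_n}\big]\Big)=0. \tag{4}
$$

If moreover $h_1=0$ almost surely, then

$$
\sum_{n=q-1}^{m-1}J_{n,2}(\lambda)=0. \tag{5}
$$

*Proof.* The measures $\omega$ agree, so $\alpha_m=1$. Comparing coefficients of $y$ by (3) gives, for all $r>0$,

$$
\sum_n\mathbb E\Big[\frac{\langle b_n,\;D_n\xi_n-\beta_P+\beta_Q\rangle_\Sigma}{r+T_n}+\frac{|b_n|_\Sigma^2\,b_n^T\xi_n}{(r+T_n)^2}\Big]=0,\qquad \xi_n=\sum_{i\le n}h_1(X_i)X_i .
$$

If $h_1=0$, then $\beta_P=\beta_Q$, and the constant $L_m^P-L_m^Q$ equals $\sum_n\mathbb E\sum_ih_2(X_i)|B_nX_i|_\Sigma^2$. Since $|B_nX_i|^2\le\kappa_n$, we may let $r\to\infty$ and subtract the limit. This gives

$$
\sum_n\mathbb E\sum_{i\le n}h_2(X_i)\Big[\frac{2\langle b_n,D_nX_i\rangle_\Sigma\, b_n^TX_i}{r+T_n}+\frac{|b_n|_\Sigma^2(b_n^TX_i)^2}{(r+T_n)^2}\Big]=0 .
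$$

By (2), each term in the $j$th display is bounded in absolute value by $C_r(1+\kappa_n)(1+\sum_i|h_j(X_i)|)$, which is integrable by regularity. By Fubini's theorem, the displays are the Laplace transforms in $\lambda$ of the left sides of (4) and (5). Those left sides are continuous for $\lambda>0$, again by (2), so they vanish. ∎

**Lemma 8.** Consider symmetric input laws.

(i) If $\phi_P=\phi_Q$ near the origin, then the input laws agree.

(ii) Let $j\in\{1,2\}$, and let $h$ be integrable with $h(-x)=(-1)^jh(x)$. If $\mathbb E[h(X)(v^TX)^je^{-(v^TX)^2}]=0$ for all small $v$, then $h(X)=0$ almost surely on $\{X\ne0\}$.

*Proof.* (i) For a unit vector $\theta$, the function $\lambda\mapsto\phi(\sqrt\lambda\,\theta)$ is the Laplace transform of $(\theta^TX)^2$. Its values on an interval determine the symmetric law of $\theta^TX$. Now apply the Cramér–Wold theorem.

(ii) Let $\mu_\theta$ be the image of $h\,dP_X$ under $x\mapsto\theta^Tx$. The even measure $t^j\mu_\theta(dt)$ annihilates $e^{-\lambda t^2}$ for small $\lambda>0$, and by analyticity for all $\lambda>0$. It therefore vanishes, so every $\mu_\theta$ is concentrated at $0$. The Fourier transform of $h\,dP_X$ is then constant, and $h\,dP_X$ is concentrated at the origin. ∎

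The next lemma is the main estimate. Put
$$\rho(x)=\sup_{\mathcal H_x}\phi,\qquad Z_n=\mathbb Ee^{-T_n},\qquad w(A)=1+\kappa(1+T).$$

**Lemma 9.** Let $P$ be $(q-1)$-regular. There is $R$ such that the following hold for $|x|\ge R$.

(i) The function $\phi$ has a unique maximizer $v(x)$ on $\mathcal H_x$. Moreover $\rho(x)<1$, and $\rho(x)\to1$ as $|x|\to\infty$. Every sufficiently small $v\ne0$ equals $v(x)$ for some $x$ with $|x|\ge1/|v|$.

(ii) We have $Z_n^{1/n}\to\rho(x)$ and $\sup_{n\ge q-1}\mathbb E[w(A_n)e^{-T_n}]/Z_n<\infty$.

(iii) Let $W(A)$ be measurable with $|W|\le Cw$. Suppose $W(A)\to W_0$ along every sequence of matrices for which $(b,\kappa)\to(v(x),0)$. Then $\mathbb E[W(A_n)e^{-T_n}]/Z_n\to W_0$.

*Proof.* [Step 1] The function $\phi$ is $C^2$, with Hessian $-2\Sigma$ at $0$. So it is strictly concave on some ball $|v|\le\delta$. It is non-increasing along rays and less than $1$ off the origin. Hence $\phi_*:=\sup_{|v|\ge\delta}\phi(v)<1$.

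Truncate $X$ so that its second moment matrix stays positive definite, and apply Hoeffding's inequality to each entry. This gives $K,c>0$ such that the event

$$
F_n=\Big\{\sum_{i=q}^nX_iX_i^T\not\succeq (n/K)I\Big\}
$$

has probability at most $e^{-cn}$ for large $n$. Since $\rho(x)\ge\phi(x/|x|^2)\to1$, we can choose $R$ so that
$$\rho(x)>\max(\phi_*,e^{-c},e^{-1})\qquad\text{for }|x|\ge R.$$

The supremum defining $\rho(x)$ is then attained inside the ball, at a unique point. This point is nonzero, so $\rho(x)<1$.

Given a small $v\neq0$, we have $v^T\nabla\phi(v)<0$. Set $x=\nabla\phi(v)/(v^T\nabla\phi(v))$. Then $v\in\mathcal H_x$, so $|x|\ge1/|v|$. Also $v$ is a critical point of $\phi$ on $\mathcal H_x$, and concavity gives $v=v(x)$. This proves (i).

[Step 2] Fix $x$ and write $v=v(x)$, $\rho=\rho(x)$. From $T_n\le v^TA_nv$ we get

$$
Z_n\ge e^{-\gamma|v|^2}\rho^n. \tag{6}
$$

We have $w(A_n)e^{-T_n}\le(1+\kappa_{q-1})(1+T_n)e^{-T_n}$, and $F_n$ is independent of $\kappa_{q-1}$. Hence

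$$
\mathbb E\big[w(A_n)e^{-T_n};\,F_n\cup\{T_n>n\}\big]\le(1+\mathbb E\kappa_{q-1})\big(e^{-cn}+(1+n)e^{-n}\big)=o(\rho^n). \tag{7}
$$

Outside this event, $\kappa_n\le K/n$, $|b_n|^2\le K$ and $w(A_n)\le1+2K$.

[Step 3] For a ball $O$, let $\phi_O=\mathbb E\exp\{-\inf_{u\in O}(u^TX)^2\}$. Since $T_n\ge\sum_i(b_n^TX_i)^2$,

$$
\mathbb E[e^{-T_n};\,b_n\in O]\le\phi_O^n. \tag{8}
$$

By dominated convergence, $\phi_O\to\phi(u)$ as $O$ shrinks to $u$. So for $\epsilon>0$, the compact set $\{u\in\mathcal H_x:|u|^2\le K,\ |u-v|\ge\epsilon\}$ is covered by finitely many balls with $\phi_O<\rho$.

Together with (6) and (7), this shows that the complement of
$$\{|b_n-v|<\epsilon,\ \kappa_n\le K/n,\ T_n\le n\}$$
contributes $o(Z_n)$ to $\mathbb E[w(A_n)e^{-T_n}]$. This proves (iii) and the bound in (ii). Finally, apply (8) to the ball of radius $\epsilon$ around $v$ and let $\epsilon\to0$. We obtain $\limsup Z_n^{1/n}\le\rho$, and (6) completes (ii). ∎

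### A.2 Proof of Theorem 1

Given the inputs, the estimator in (1) is affine in independent labels, and labels at zero inputs do not enter. So $L_m^P$ depends only on the objects in Definition 2. This proves (a)⇒(b), and (b)⇒(c) is immediate. Assume (c), and let $m$ range over the given infinite set.

[Step 1] *The input law.* Let $a_n^P(x)=\mathbb E_P[|b_n|^2_{\Sigma_P}e^{-T_n}]$ and $t_m^P(x)=\sum_{n\ge m}a_n^P(x)$. For large $|x|$, Lemma 9 gives $a_n^P/Z_n\to|v(x)|^2_{\Sigma_P}>0$. Thus $t_m^P(x)^{1/m}\to\rho_P(x)<1$, and likewise for $Q$. By Lemma 6,

$$
\sum_{n=q-1}^{m-1}a_n^Q(x)=\alpha_m\sum_{n=q-1}^{m-1}a_n^P(x). \tag{9}
$$

Fix one large $x_0$, and let $\rho_0=\max\{\rho_P(x_0),\rho_Q(x_0)\}<1$. Equation (9) at $x_0$ shows that $\alpha_m\to\alpha\in(0,\infty)$ and that $\limsup|\alpha_m-\alpha|^{1/m}\le\rho_0$. Subtracting (9) from its limit gives

$$
t_m^Q(x)-\alpha t_m^P(x)=(\alpha-\alpha_m)\sum_{n=q-1}^{m-1}a_n^P(x).
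$$

For all sufficiently large $|x|$, both $\rho_P(x)$ and $\rho_Q(x)$ exceed $\rho_0$. If they were different, the $m$th root of the absolute value of the left side would tend to the larger one. This contradicts the bound on the right side. Hence $\rho_P(x)=\rho_Q(x)$ for all large $|x|$.

For small $v\ne0$, choose $x$ with $v=v_P(x)$ as in Lemma 9(i). Then
$$\phi_P(v)=\rho_P(x)=\rho_Q(x)\ge\phi_Q(v).$$
Exchanging $P$ and $Q$ gives equality. By Lemma 8(i), the input laws agree.

[Step 2] *The asymptotics of $J_{n,j}$.* Fix a small $v\ne0$ and a large $x$ with $v(x)=v$. For a matrix $A\succ0$ and a vector $u$, let $T',b',D'$ be the quantities attached to $A+uu^T$. Put $\Delta=T'-T$ and

$$
W_u(A)=\big\{j\langle b',D'u\rangle_\Sigma(b'^Tu)^{j-1}+|b'|_\Sigma^2(b'^Tu)^j\big\}e^{-\Delta}.
$$

By exchangeability, for $n\ge q$,

$$
J_{n,j}(1)=n\int h_j(u)\,\mathbb E\big[W_u(A_{n-1})e^{-T_{n-1}}\big]\,P_X(du).
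$$

The minimizing properties of $b$ and $b'$ give

$$
\Delta=(b'-b)^TA(b'-b)+(b'^Tu)^2\le(b^Tu)^2. \tag{10}
$$

By (2) and (10), we have $|b'|^2\le\kappa(T+\Delta)$, $|D'u|^2\le\kappa$ and $(b'^Tu)^2\le\Delta$. The factor $e^{-\Delta}$ absorbs powers of $\Delta$. So $|W_u|\le C\kappa(1+T)$, with $C$ independent of $u$.

Now fix $u$ and let $(b,\kappa)\to(v,0)$. By (10), $|b'-b|^2\le\kappa(b^Tu)^2\to0$, and then $\Delta\to(v^Tu)^2$. Also $D'u\to0$. Hence $W_u\to|v|_\Sigma^2(v^Tu)^je^{-(v^Tu)^2}$. Lemma 9 and dominated convergence in $u$ give

$$
J_{n,j}(1)=nZ_{n-1}\big(|v|_\Sigma^2I_j(v)+o(1)\big),\qquad I_j(v)=\mathbb E\big[h_j(X)(v^TX)^je^{-(v^TX)^2}\big].
$$

[Step 3] *The conditional moments.* Take $\lambda=1$ in (4). Its second term is $O(Z_n)$ by Lemma 9(ii), and $Z_n\le Z_{n-1}$. If $I_1(v)\ne0$, the summands in (4) eventually have one strict sign. Their partial sums then cannot vanish infinitely often.

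So $I_1=0$ near the origin. Lemma 8(ii) and oddness give $h_1=0$ almost surely. Now (5) applies, and the same argument gives $I_2=0$ near the origin. Thus $h_2=0$ at almost every nonzero input, and $P\simeq Q$. ∎

### A.3 Proof of Corollary 2

Part (ii) is Theorem 1 applied to $P$ and $Q$.

For (i), let $\tau(x,y)=(Mx,\pm y+d^Tx)$ with $M$ invertible. Such maps preserve regularity. Least squares is equivariant under them, so $\nu_m(\tau z;\tau P)=\nu_m(z;P)$. We may therefore assume $\Sigma=I$ and $\beta=0$.

The stated property of $\nu_m$ now says that $\nu_m(\cdot\,;\tau P)=\nu_m(\cdot\,;P)$ for all $\tau(x,y)=(Ox,\pm y)$ with $O$ orthogonal. By Theorem 1, this holds for infinitely many $m$ exactly when $\tau P\simeq P$ for all these $\tau$. Here the constant in Theorem 1(b) is zero, because $\tau$ fixes the origin.

These equivalences say that the input law is spherical, that $f=-f$, and that $\sigma^2\circ O=\sigma^2$ almost surely for each $O$. Averaging over the orthogonal group gives a radial version of $\sigma^2$. ∎

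### A.4 Proof of Theorem 3

[Step 1] Let $\pi_P$ be the sum of the laws of $A_{q-1},\dots,A_{m-1}$ under $P$, and let $\mathcal A$ be its finite support. Define $\pi_Q$ similarly.

By Lemma 6, $\omega^Q_{m,x}$ is supported on $\{1/(x^TA^{-1}x):A\in\mathcal A\}$. The weight $|b_n|^2_{\Sigma_Q}$ is strictly positive. So for $q-1\le n<m$, almost surely under $Q$,

$$
\prod_{A\in\mathcal A}x^T(A_n^{-1}-A^{-1})x=0\quad\text{for all rational }x .
$$

One factor must be the zero polynomial. Hence $\pi_Q$ is also supported on $\mathcal A$.

Call $x\neq0$ generic if the numbers $x^TA^{-1}x$, $A\in\mathcal A$, are distinct. Generic vectors are dense. Comparing the atoms of $\omega^P_{m,x}$ and $\omega^Q_{m,x}$ at generic $x$ gives
$$\pi_Q(A)\Sigma_Q=\alpha_m\pi_P(A)\Sigma_P\qquad(A\in\mathcal A).$$
Both $\pi_P$ and $\pi_Q$ have mass $m-q+1$. Summing over $A$ gives $\Sigma_Q=\alpha_m\Sigma_P$, and then $\pi_Q=\pi_P$.

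Integrating $e^{-v^TAv}$ yields $\sum_n\phi_P(v)^n=\sum_n\phi_Q(v)^n$. Since $m\ge2$, this forces $\phi_P=\phi_Q$, and the input laws agree.

[Step 2] For generic $x$, the left side of (4) has the form $\sum_{A\in\mathcal A}(c_A+\lambda c_A')e^{-\lambda T(A)}$ with distinct exponents. So every $c_A'$ vanishes. With $j=1$, this says

$$
\sum_n\mathbb E\Big[\sum_{i\le n}h_j(X_i)(v^TX_i)^j;\,A_n=A\Big]=0
$$

for $v=A^{-1}x$. By density, it holds for all $v$. Multiplying by $e^{-v^TAv}$ and summing over $A$ gives $I_j(v)\sum_nn\phi(v)^{n-1}=0$. Lemma 8(ii) gives $h_1=0$. Repeating the argument with (5) and $j=2$ completes the proof. ∎

### A.5 Proof of Theorem 4

Put $n=m-1$ and $K_m=1+m/\gamma$. Fix $|v|\le1$. By symmetry it suffices to bound $\Lambda_P(v)-\Lambda_Q(v)$ from above. Both terms lie in $[0,1]$, so we may assume $\Lambda_P(v)\ge1/m$ and $\sqrt n\ge4e/\eta$.

[Step 1] If $\mathcal H_x$ contains a vector of norm at most one, then $|b_k|^2\le T_k/\gamma\le K_m$ for $k<m$. For a unit vector $x$ we also have $|b_k|\ge1$. Comparing total masses in Lemma 6 therefore gives $\alpha_m\ge\eta/K_m$.

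Let $P_v$ have density $e^{(v^TX)^2-\Lambda_P(v)}\in[e^{-1},e]$ with respect to $P_X$, and let $\Sigma_v$ be its second moment matrix. From now on take $x=\Sigma_vv/(v^T\Sigma_vv)$. Then $v$ minimizes $u^T\Sigma_vu$ on $\mathcal H_x$. Since $T_k\le v^TA_kv$,

$$
\int e^t\,\omega^Q_{m,x}(dt)\le mK_m\,e^{\gamma+n\Lambda_Q(v)}. \tag{11}
$$

[Step 2] Let $V=\sum_{i\le n}X_iX_i^T$. Under $P_v$, Chebyshev's inequality in Frobenius norm gives $\|V-n\Sigma_v\|\le2\sqrt n$ with probability at least $3/4$. Every $u\perp x$ satisfies $u^T\Sigma_vv=0$. So on this event,

$$
(v+u)^TA_n(v+u)-v^TVv\ge\frac{n\eta}{2e}|u|^2-4\sqrt n\,|u|\ge-\frac{8e}{\eta}.
$$

Thus $T_n\ge v^TVv-8e/\eta$ on this event. Also
$$e\,|b_n|^2_{\Sigma_P}\ge b_n^T\Sigma_vb_n\ge v^T\Sigma_vv\ge\Lambda_P(v),$$
where the last step is Jensen's inequality under $P_v$. Keeping only the last summand of $\omega^P_{m,x}$ and changing measure, we obtain

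$$
\int e^t\,\omega^P_{m,x}(dt)\ge\frac{3}{4em}\,e^{n\Lambda_P(v)-8e/\eta}. \tag{12}
$$

The left side of (11) is $\alpha_m$ times that of (12). Hence $n(\Lambda_P(v)-\Lambda_Q(v))\le2\log(mK_m)+C(\gamma,\eta)$, which proves the theorem. ∎

### A.6 Proof of Theorem 5

Regularity forces $q-3\ge p$. Write $\mathcal E=\sum_{n=q-3}^{m-1}\mathbb E$ and $\Phi(s)=\sum_{n=q-3}^{m-1}s^n$. The symbol $\partial_t$ denotes the derivative at $t=0$. Call a quantity *matched* if its value under $Q$ is $\alpha_m$ times its value under $P$, with $\alpha_m$ as in Lemma 6.

[Step 1] *From values to a Gaussian kernel.* Let the three inputs be $x_1,x_2,z$. Put $\Xi=(x_1,x_2)\in\mathbb R^{p\times2}$ and

$$
\tilde A=A_n+zz^T,\qquad G=\Xi^T\tilde A^{-1}\Xi,\qquad H=\Xi^T\tilde A^{-1}\Sigma\tilde A^{-1}\Xi .
$$

The quadratic part of $L_m$ in the first two labels has matrix $\mathcal E[(I+G)^{-1}H(I+G)^{-1}]$, so this matrix is matched. Replace $\Xi$ by $\Xi F$ for an invertible $2\times2$ matrix $F$, and set $\Gamma=(FF^T)^{-1}$. It follows that $\mathcal E[(\Gamma+G)^{-1}H(\Gamma+G)^{-1}]$ is matched for every $\Gamma\succ0$.

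Take the trace, replace $\Gamma$ by $\Gamma+sI$, and integrate over $s>0$. This shows that

$$
\mathcal E\,\mathrm{tr}\,[H(\Gamma+G)^{-1}]=\mathcal E\,\partial_t\log\det(\Gamma+G+tH) \tag{13}
$$

is matched. Since $0\preceq H\preceq\|\Sigma\|\kappa_nG$, the integrand and its first two derivatives in $\Gamma$ are $O(\kappa_n)$, locally uniformly in $\Gamma\succ0$. We may thus differentiate twice under $\mathcal E$.

Let $\Box=\partial_{\Gamma_{11}}\partial_{\Gamma_{22}}-\tfrac14\partial_{\Gamma_{12}}^2$. Direct differentiation and a Gaussian integral give

$$
\Box\log\det\Gamma=\frac1{2\det\Gamma}=\frac1{2\pi^2}\int_{\mathbb R^{2\times2}}e^{-\mathrm{tr}(\Gamma WW^T)}\,dW .
$$

Applying $\Box$ to (13), we find that

$$
\int e^{-\mathrm{tr}(\Gamma WW^T)}\,\mathcal E\big[\mathrm{tr}(HWW^T)e^{-\mathrm{tr}(GWW^T)}\big]\,dW
$$

is matched for all $\Gamma\succ0$. This is a Laplace transform in the matrix $WW^T$. By dominated convergence, the inner expectation is continuous in that matrix. Uniqueness of Laplace transforms, evaluated at $WW^T=I$, shows that

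$$
\mathcal E\big[\mathrm{tr}(H)e^{-\mathrm{tr}\,G}\big]=\mathcal E\,\partial_t\exp\{-\mathrm{tr}\,[\Xi^T(\tilde A+t\Sigma)^{-1}\Xi]\} \tag{14}
$$

is matched.

[Step 2] *Integrating out two points.* Multiply (14) by $\pi^{-p}\cos(2v^Tx_1)$ and integrate over $x_1,x_2\in\mathbb R^p$. The result is

$$
\mathcal E\,\partial_t\big[\det(\tilde A+t\Sigma)\,e^{-v^T(\tilde A+t\Sigma)v}\big].
$$

Fubini's theorem applies: at $v=0$ the integrand is nonnegative, and its integral is $\mathcal E\,\mathrm{tr}(\Sigma\,\mathrm{adj}\tilde A)$. This is finite because the adjugate is affine in each $X_iX_i^T$.

Cancel the factor $e^{-(v^Tz)^2}$ and use $\det(A+zz^T)=\det A+z^T\mathrm{adj}(A)z$. As $z$ is arbitrary, the following are both matched:

$$
d=\mathcal E\,\mathrm{tr}(\Sigma\,\mathrm{adj}A_n),\qquad N(v)=\mathcal E\,\partial_t\big[\mathrm{adj}(A_n+t\Sigma)\,e^{-v^T(A_n+t\Sigma)v}\big].
$$

If $p=1$, then $N(v)=-v^2\Sigma\,\Phi(\phi(v))$. Dividing by $v^2$ and letting $v\to0$ gives $\Sigma_Q=\alpha_m\Sigma_P$. Then $\phi_P=\phi_Q$, since $\Phi$ is strictly increasing, and Lemma 8(i) applies. Assume $p\ge2$ from now on.

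[Step 3] *Evaluating the expectations.* Let $M(v)=\mathbb E[XX^Te^{-(v^TX)^2}]$. For any $k\times k$ minor $\mathsf m$, the Cauchy–Binet formula and independence give

$$
\mathbb E\big[\mathsf m(A_n)e^{-v^TA_nv}\big]=n(n-1)\cdots(n-k+1)\,\phi(v)^{n-k}\,\mathsf m(M(v)).
$$

The entries of $\mathrm{adj}A$ and $\partial_t\mathrm{adj}(A+t\Sigma)$ are linear combinations of minors of $A$, of orders $p-1$ and $p-2$ respectively. Hence

$$
N(v)=\Phi^{(p-2)}(\phi)\,\partial_t\mathrm{adj}(M+t\Sigma)-|v|_\Sigma^2\,\Phi^{(p-1)}(\phi)\,\mathrm{adj}M. \tag{15}
$$

In particular $N(0)=(p-1)\Phi^{(p-2)}(1)\,\mathrm{adj}\Sigma$. Similarly $d=p\,\Phi^{(p-1)}(1)\det\Sigma$. The ratio $N(0)/d$ is a known positive multiple of $\Sigma^{-1}$. So $\Sigma_P=\Sigma_Q$, then $\alpha_m=1$, and $N_P=N_Q$.

[Step 4] *Solving for $\phi$.* Fix a unit vector $\theta$, and put $g(\lambda)=\phi(\sqrt\lambda\,\theta)$. Then

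$$
g(0)=1,\qquad g'(\lambda)=-\theta^TM(\sqrt\lambda\,\theta)\,\theta. \tag{16}
$$

If $p=2$, the adjugate is a linear involution, and (15) gives

$$
\theta^T\mathrm{adj}\big(N(\sqrt\lambda\,\theta)\big)\theta=|\theta|_\Sigma^2\,\frac{d}{d\lambda}\big[\lambda\Phi(g(\lambda))\big].
$$

Integrating from $0$ gives $g_P=g_Q$.

If $p\ge3$, regard the right side of (15) as a smooth function of $(M,\phi,v)$. At $(\Sigma,1,0)$, its derivative in $M$ is

$$
E\longmapsto(p-2)\,\Phi^{(p-2)}(1)\det\Sigma\,\big\{\mathrm{tr}(\Sigma^{-1}E)\Sigma^{-1}-\Sigma^{-1}E\Sigma^{-1}\big\}.
$$

This map is injective. Indeed, if the expression in braces vanishes, multiplying by $\Sigma$ and taking the trace gives $(p-1)\mathrm{tr}(\Sigma^{-1}E)=0$, and then $E=0$.

Since $M(v)\to\Sigma$ as $v\to0$, the implicit function theorem and $N_P=N_Q$ give

$$
\|M_P(v)-M_Q(v)\|\le C\,|\phi_P(v)-\phi_Q(v)|
$$

on a ball around the origin. By (16), $|g_P'-g_Q'|\le C|g_P-g_Q|$ on an interval independent of $\theta$. Grönwall's inequality gives $g_P=g_Q$ there.

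In both cases $\phi_P=\phi_Q$ near the origin, and Lemma 8(i) completes the proof. ∎
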